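\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\argmin}{\mathop{\rm arg\,min}}
\newcommand{\Parrow}{\overset{\mathbb{P}}{\longrightarrow}}
\newcommand{\Darrow}{\overset{\mathcal{D}}{\longrightarrow}}
\newcommand{\ko}{k_{\mathrm{opt}}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Phase Transitions\\ in the Threshold Selected by SAMSEE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SAMSEE is an automatic threshold selector for the Hill estimator. It sets the second order parameter $\rho$ to $-1$ and chooses a pilot sample fraction by minimizing a local variation. We determine which threshold it selects for general $\rho<0$. If the pilot is sought among intermediate sample fractions, the procedure has a phase transition at $\rho=-4/13$. Below this value the selected sample fraction is the optimal one times an explicit multiple of $(\log n)^{1/(1-2\rho)-1/3}$, so that SAMSEE adapts to $\rho$ without estimating it. Above this value it loses a power of $n$.\\
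If the search covers a fixed proportion of the sample, the critical value is $-4/13$ or $-8/5$, according to whether a population curve is monotone. A simpler choice of the pilot removes both transitions.
\end{abstract}

\paragraph{AMS 2020 Subject Classification:} Primary 62G32; secondary 62G20, 60G50

\paragraph{Keywords:} Hill estimator, threshold selection, second order parameter, minimum volatility, random walk

\section{Introduction}

Inference on heavy tails rests on the $k$ largest observations of a sample. When many samples have to be analysed, $k$ must be chosen by an algorithm, and one would like to know what that algorithm returns.

Let $X_1,\dots,X_n$ be i.i.d.\ with distribution function $F$, extreme value index $\gamma>0$ and order statistics $X_{(1,n)}\le\dots\le X_{(n,n)}$. With $Y_{i,k}:=\log(X_{(n-i+1,n)}/X_{(n-k,n)})$, the estimator of \citet{Hill} is $H_k:=k^{-1}\sum_{i\le k}Y_{i,k}$. Put $U(t):=F^{\leftarrow}(1-1/t)$ and fix $0<\theta<\theta'<1$. We assume throughout that $U$ is twice continuously differentiable with $U,U'>0$ on $[1/\theta',\infty)$, and that
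\begin{equation}\label{E:model}
A(t):=\frac{tU'(t)}{U(t)}-\gamma\sim a t^{\rho},\qquad t\to\infty,
\end{equation}
for some $a\ne0$ and $\rho<0$. We write $\beta:=-\rho$. The asymptotic mean square error $\gamma^2/k+A(n/k)^2/(1+\beta)^2$ of $H_k$ is smallest at
\[
\ko:=\left(\frac{\gamma^2(1+\beta)^2}{2\beta a^2}\right)^{1/(1+2\beta)}n^{2\beta/(1+2\beta)},
\]
see Section 3.2 of \citet{dHF}.

Consistent estimators of $\ko$ were given by \citet{DK} and \citet{Dan}. They estimate $\rho$ and need auxiliary tuning sequences. Rules of Lepski type avoid estimating $\rho$ and attain the minimax rate up to powers of $\log\log n$ \citep{CK,BT,LST}. A third group of methods sets $\rho=-1$ whatever its true value. For example, \citet{Bladt} minimize an empirical variance of trimmed Hill estimators and calibrate the result through the expectation of that variance.

The smooth AMSE estimator (SAMSEE) of \citet{SKK} belongs to the third group. It has the best average performance in their simulations, and \citet{BD} also find it competitive. It depends on a pilot sample fraction $K$, chosen by a rule similar to the minimum volatility method of \citet{PRW}. \citet{SKK} prove asymptotic normality of their bias estimator for deterministic $k$ and $K$, and they argue informally that $\rho\neq-1$ leads to a small pilot. We know of no limit theorem for the selected pilot or the selected threshold, even when $\rho=-1$. The work closest in spirit concerns a different rule, the minimum distance procedure, whose random minimizer is studied by \citet{DJRW} and \citet{PLFit}.

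In this paper we ask what SAMSEE selects. With a pilot near $n$ it returns a sample fraction of order about $n^{2/3}$, which is correct only for $\rho=-1$. We show that the data-driven pilot repairs this misspecification up to a power of $\log n$, provided that $\rho$ lies below a critical value. The critical value is determined by how close four consecutive positions of a random walk can come to the origin.

Section \ref{S:main} contains the limit theorems and Section \ref{S:mod} a pilot without phase transition. Section \ref{S:ex} applies the results to standard distributions. The proofs are in Appendix \ref{S:proofs}.

\section{SAMSEE -- The selected sample fraction}\label{S:main}

We first recall the procedure from Section 3 of \citet{SKK}. For a sequence $(f_k)$, let $\bar f_{k,K}$ be the mean of $f_k,\dots,f_K$ and $\bar f_K:=\bar f_{1,K}$. The de Vries estimator and the bias estimator are
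\[
V_k:=\frac{1}{2kH_k}\sum_{i\le k}Y_{i,k}^2,\qquad b_{k,K}:=\bar H_{k,K}-\bar H_K.
\]
If $\rho=-1$, then $D_{k,K}:=V_k+b_{k,K}-H_k$ has no first order bias. This motivates
\[
E^2(K):=\frac1K\sum_{k\le K}D_{k,K}^2,\qquad W(K):=\sum_{|i|\le h}\big(E^2(K+i)-E^2(K)\big)^2.
\]
The pilot and the selected sample fraction are
\begin{gather*}
K^*:=\argmin_{h+1<K\le N}W(K),\qquad \hat k:=\hat k(K^*),\\
\hat k(K):=\argmin_{1<k<K}\left\{\frac{(2V_K-H_K)^2}{k}+4b_{k,K}^2\right\},
\end{gather*}
where we always take the smallest minimizer. The proposal is $h=2$, and we allow any fixed $h\ge1$. Its authors ask for an intermediate pilot but do not specify $N$. We therefore treat both $N=\lfloor\theta n\rfloor$ and
\begin{equation}\label{E:N}
N/n\to0,\qquad \log N/\log n\to1.
\end{equation}

\subsection{Theoretical analysis of SAMSEE}

By Theorem 3 of \citet{SKK} and the discussion following it, $D_{k,K}$ has asymptotic mean $A(n/K)\,d(k/K)$, where
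\[
d(u):=\frac{1}{(1+\beta)^2}\left(\frac{u(1-u^\beta)}{1-u}-\beta u^\beta\right).
\]
By the mean value theorem, $d$ has the sign of $\beta-1$ throughout $(0,1)$. Hence $J:=\int_0^1d(u)^2\,\mathrm du$ vanishes only for $\rho=-1$. For $\rho\neq-1$ we define
\[
R_n:=\frac{2\beta\log n}{(1+2\beta)(1+\beta)^2J},\qquad K_0:=\ko R_n^{1/(1+2\beta)},\qquad \tau:=\frac1{1+2\beta}-\frac13.
\]
The two critical values are
\[
\rho_1:=-\frac{2h}{6h+1},\qquad \rho_2:=-\frac{4h}{2h+1},
\]
which equal $-4/13$ and $-8/5$ for $h=2$. The symbol $\sim_p$ means that the ratio of both sides tends to 1 in probability.

\begin{thm}\label{T:main}
Assume (\ref{E:model}) and (\ref{E:N}).
\begin{enumerate}
\item If $\rho<\rho_1$ and $\rho\ne-1$, then
\begin{equation}\label{E:law}
K^*\sim_pK_0\qquad\text{and}\qquad \frac{\hat k}{\ko}\sim_p\left(\frac{\beta(1+\beta)^2}{4}\right)^{1/3}R_n^{\tau}.
\end{equation}
\item If $\rho=-1$, then $\hat k\sim_p\ko$.
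\item If $\rho>\rho_1$, then $K^*\sim_pN$ and
\[
\hat k\sim_p\left(\frac{\gamma^2(1+\beta)^4N^2}{8A(n/N)^2}\right)^{1/3}=n^{2/3+o(1)}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
See the end of Appendix \ref{S:proofs}.
\end{proof}

In outline, $4/13$ arises as follows. We have $E^2(K)\approx\gamma^2(\log K)/K+JA(n/K)^2$, so $E^2$ turns at $K_0$. Near $K_0$ its increments behave like $K_0^{-5/2}$ times a random walk, which visits a neighbourhood of zero about $K_0^{1/2}$ times. A visit produces four consecutive values in $[-\eta,\eta]$ with probability of order $\eta^4$. The best window thus has $\eta\approx K_0^{-1/8}$ and $W\approx K_0^{-21/4}$. This competes with $W(N)\approx n^{-2}$, and it is smaller exactly when $\beta>4/13$.

\begin{cor}\label{C:Hill}
Assume (\ref{E:model}) and (\ref{E:N}), and let $\Delta_n:=\hat k^{1/2}(H_{\hat k}-\gamma)/\gamma$. Then $\Delta_n\Darrow\mathcal N(0,1)$ if $\rho<-1$, and $\Delta_n\Darrow\mathcal N(\operatorname{sign}(a)/\sqrt2,1)$ if $\rho=-1$. If $\rho>-1$ and $\rho\ne\rho_1$, then $|\Delta_n|\Parrow\infty$. The error $H_{\hat k}-\gamma$ is of order
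\[
\begin{cases}
\ko^{-1/2}(\log n)^{-\tau/2},&\rho\le-1\quad(\text{with }\tau=0\text{ at }\rho=-1),\\
\ko^{-1/2}(\log n)^{\beta\tau},&-1<\rho<\rho_1,\\
n^{-\beta/3+o(1)},&\rho_1<\rho<0.
\end{cases}
\]
\end{cor}

Both exponents of $\log n$ are less than $1/6$. The usual normal confidence interval at the selected threshold is asymptotically exact for $\rho<-1$.

\subsection{SAMSEE if $N$ is proportional to $n$}

Now the bulk of the distribution matters. Put $g(v):=\gamma+A(1/v)$. The population counterparts of our statistics at $(v,x)=(k/n,K/n)$ are
\begin{gather*}
H(v):=\frac1v\int_0^vg,\qquad \bar H(v,x):=\frac1{x-v}\int_v^xH,\qquad r(v):=\frac{\int_0^v(H(s)-H(v))^2\,\mathrm ds}{2vH(v)},\\
V(v):=\bar H(0,v)+r(v),\qquad D(v,x):=V(v)+\bar H(v,x)-\bar H(0,x)-H(v),
\end{gather*}
and $\cE(x):=x^{-1}\int_0^xD(v,x)^2\,\mathrm dv$. The curve $\cE$ is twice continuously differentiable. It is positive, because $D(x,x)=r(x)>0$.

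\begin{thm}\label{T:bulk}
Assume (\ref{E:model}) with $\rho\ne-1$ and let $N=\lfloor\theta n\rfloor$. Suppose that $\cE'(\theta)\ne0$ and that all zeros of $\cE'$ in $(0,\theta)$ are simple. Put $\rho^*:=\rho_1$ if there is no such zero, and $\rho^*:=\rho_2$ otherwise.
\begin{enumerate}
\item If $\rho<\rho^*$, then (\ref{E:law}) holds.
\item If $\rho>\rho^*$, then $n/K^*=O_p(1)$. If in addition $A$ is monotone, then $\hat k/n^{2/3}$ is bounded away from $0$ and $\infty$ in probability.
\end{enumerate}
\end{thm}
\begin{proof}
See the end of Appendix \ref{S:proofs}.
\end{proof}

There is no zero if $\theta$ is small, since the computation in Lemma \ref{L:macro} gives $x\cE'(x)\sim2\beta Ja^2x^{2\beta}$ as $x\to0$. On the other hand, take $g(v)=\gamma+(Tv)^\beta/(1+(Tv)^\beta)$. Then $\cE(x)$ is a fixed positive function of $Tx$ that vanishes at $0$ and $\infty$. Hence $\cE'$ changes sign in $(0,\theta)$ for large $T$, and a sign change is all that the proof of part 2 uses. A feature of the bulk can therefore spoil the rate for every $\rho\in(-8/5,0)\setminus\{-1\}$ when $h=2$.

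\section{A pilot without phase transition}\label{S:mod}

Both failures occur because $W$ can be small where $E^2$ is large. They disappear if $E^2$ itself is minimized, which also removes the parameter $h$.

\begin{thm}\label{T:mod}
Assume (\ref{E:model}), $N\le\theta n$ and $\log N/\log n\to1$. Replace $K^*$ by $K^\circ:=\argmin_{3\le K\le N}E^2(K)$. Then (\ref{E:law}) holds for every $\rho<0$ with $\rho\neq-1$, and $\hat k\sim_p\ko$ for $\rho=-1$.
\end{thm}
\begin{proof}
See the end of Appendix \ref{S:proofs}.
\end{proof}

\section{Application to standard distributions}\label{S:ex}

Table \ref{Tab} evaluates our results for four test distributions of \citet{SKK} and for Student-t(7). The transition lies between six and seven degrees of freedom.

\begin{table}[h]
\centering
\begin{tabular}{r|cccc}
\hline
&$\rho$&$\hat k/\ko$&error$\,/\,\ko^{-1/2}$&coverage\\
\hline
Cauchy&$-2$&$(\log n)^{-2/15}$&$(\log n)^{1/15}$&0.95\\
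Fr\'echet(2), Burr(2,1)&$-1$&1&1&0.89\\
Student-t(6)&$-1/3$&$(\log n)^{4/15}$&$(\log n)^{4/45}$&0\\
Student-t(7)&$-2/7$&$n^{10/33+o(1)}$&$n^{20/231+o(1)}$&0\\
\hline
\end{tabular}
\caption{Orders of magnitude for $h=2$ under (\ref{E:N}), and limiting coverage of the interval $H_{\hat k}(1\pm1.96\,\hat k^{-1/2})$.}\label{Tab}
\end{table}

These statements are asymptotic, and we report no simulations. The constants can be large. For the Cauchy distribution $R_n=216\log n$, so that $K_0$ is still about $0.45n$ at $n=5000$. We do not treat $\rho=0$, the critical values themselves, or $K^*$ for $\rho=-1$ and $N=\lfloor\theta n\rfloor$.

\appendix
\section{Theoretical results and proofs of Theorems \ref{T:main}--\ref{T:mod}}\label{S:proofs}

Observations below $U(1/\theta')$ play no role for large $n$, so we may assume that $g$ is positive and $C^1$ on $(0,1]$. All indices below are at most $\theta'n$.

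We use R\'enyi's representation with a single sequence $T_1,T_2,\dots$ of i.i.d.\ standard exponential variables. The variables $\xi_j:=\exp(-\sum_{i=j}^nT_i/i)$ are uniform order statistics, and we take $X_{(n-j+1,n)}=U(1/\xi_j)$. Then $kH_k=\sum_{j\le k}Z_j$, where
\[
Z_j:=j\int_{\xi_j}^{\xi_{j+1}}g(v)\frac{\mathrm dv}v=g(v_j)T_j\quad\text{for some }v_j\in[\xi_j,\xi_{j+1}].
\]
Thus $H_k=\gamma+\varepsilon_k+\mu_k$ with
\[
\varepsilon_k:=\frac\gamma k\sum_{j\le k}(T_j-1),\qquad \mu_k:=\frac1k\sum_{j\le k}A(1/v_j)T_j.
\]
Unless stated otherwise, estimates hold almost surely in this coupling, with positive constants $c,C$ that may depend on $(T_j)$. The symbol $\Ot$ hides a fixed power of $\log n$. We write $u=k/K$, $m=K-k$ and
\[
\ell_K:=1+\log K,\quad \sigma_K:=\ell_K^{1/4}K^{-1/2},\quad \alpha_K:=|a|(K/n)^\beta,\quad \Lambda_K:=K\alpha_K^2.
\]

The de Vries estimator is a function of the Hill path. Indeed, $Y_{i,k}=Y_{i,k-1}+Z_k/k$ shows that $\sum_iY_{i,k}^2$ has increments $(k^2H_k^2-(k-1)^2H_{k-1}^2)/k$. Summation by parts gives, with $r_k:=V_k-\bar H_k$,
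\begin{equation}\label{E:V}
\begin{aligned}
2H_kV_k&=H_k^2+\frac1k\sum_{j<k}\frac{j}{j+1}H_j^2,\\
2kH_kr_k&=\sum_{j\le k}(H_j-H_k)^2-H_k^2-\sum_{j<k}\frac{H_j^2}{j+1}.
\end{aligned}
\end{equation}
Define linear maps, both of which vanish on constants, by
\begin{align*}
L_{k,K}(f)&:=\bar f_k-f_k+\bar f_{k,K}-\bar f_K,\\
I_{k,K}(f)&:=L_{k,K}(f)-L_{k,K-1}(f)=\frac{f_K-\bar f_{k,K}}{K-k}-\frac{f_K-\bar f_K}{K-1}\qquad(k<K).
\end{align*}
Put $I_{k,K}:=I_{k,K}(H)$ and $I_{K,K}:=0$. Then $D_{k,K}=L_{k,K}(H)+r_k$ and $D_{K,K}=r_K$. Finally let $Q_K:=KE^2(K)$ and
\begin{align}
P_K&:=Q_K-Q_{K-1}=r_K^2+\sum_{k<K}I_{k,K}(D_{k,K}+D_{k,K-1}),\label{E:P}\\
G_K&:=K(K-1)\big(E^2(K)-E^2(K-1)\big)=KP_K-Q_K.\nonumber
\end{align}
It follows that
\begin{equation}\label{E:WG}
W(K)\asymp K^{-4}\max_{K-h<j\le K+h}G_j^2,\qquad G_K-G_{K-1}=(K-1)(P_K-P_{K-1}).
\end{equation}

\begin{lem}[Pathwise bounds]\label{L:path}\leavevmode
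\begin{enumerate}
\item $c\le H_k\le C$, $Z_k\le C\ell_k$, $|\mu_k|\le C\alpha_k$ and $|r_k|\le C(\ell_k^{3/2}/k+\alpha_k^2)$.
\item Let $(f,s,\lambda)$ be $(\varepsilon,\sigma_K,\frac1{10})$, $(\varepsilon,\ell_KK^{-1/2},\frac12)$ or $(\mu,\alpha_K,\frac12)$. For $k<K$,
\begin{gather*}
|f_k|\le Csu^{-1/2},\qquad|\bar f_{k,K}|\le Cs,\qquad|f_K-\bar f_{k,K}|\le Cs(1-u)^\lambda,\\
|L_{k,K}(f)|\le Csu^{-1/2}(1-u)^\lambda,\qquad K|I_{k,K}(f)|\le Cs(1-u)^{\lambda-1}.
\end{gather*}
\item $\sum_{k\le K}(\bar\varepsilon_k-\varepsilon_k)^2\sim\gamma^2\log K$ as $K\to\infty$.
\item $\max_{k\le K}|\mu_k/A(n/K)-u^\beta/(1+\beta)|\to0$ as $K\to\infty$ and $K/n\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
The law of the iterated logarithm, and Bernstein's inequality with the Borel--Cantelli lemma, give
\[
\Big|\sum_{j\le k}(T_j-1)\Big|\le Ck^{1/2}\ell_k^{1/16},\qquad\Big|\sum_{k<j\le K}(T_j-1)\Big|\le Cm^{1/2}\ell_K.
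\]
Summation by parts yields
\begin{equation}\label{E:xi}
|\log(nv/j)|\le Cj^{-1/2}\ell_j\qquad\text{for }v\in[\xi_j,\xi_{j+1}].
\end{equation}
In particular $|A(1/v_j)|\le C\alpha_j$. Part 1 follows, using (\ref{E:V}) for $r_k$. Part 4 follows from (\ref{E:model}), (\ref{E:xi}) and $k^{-1}\sum_{j\le k}(j/k)^\beta T_j\to1/(1+\beta)$.

The first bound in part 2 is clear, also for $k=K$. For $u\ge1/2$ we have $|\mu_K-\mu_k|\le C\alpha_K(m+m^{1/2}\ell_K)/K$ and
\[
|\varepsilon_K-\varepsilon_k|\le CK^{-1/2}\min\{\ell_K^{1/16},\ \ell_K(1-u)^{1/2}\}\le C\sigma_K(1-u)^{1/10},
\]
where we used $\min(x,y)\le x^{4/5}y^{1/5}$. So $|f_K-f_k|\le Cs(1-u)^\lambda$ for $u\geq1/2$ in all three cases. The remaining bounds follow by averaging, treating $u<1/2$ and $u\ge1/2$ separately.

For part 3 let
\[
\chi_k:=\frac{\sqrt k}{\gamma}(\bar\varepsilon_k-\varepsilon_k)=k^{-1/2}\sum_{j\le k}\Big(\sum_{i=j}^k\frac1i-1\Big)(T_j-1).
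\]
Its fourth moments are bounded, and $\E\chi_k^2\to\int_0^1(1+\log u)^2\,\mathrm du=1$. For $k\le l$, the terms of $\chi_l$ with $j\le k$ have a sum of $L^4$-norm at most $C(k/l)^{1/4}$, and the other terms are independent of $\chi_k$. By H\"older's inequality, $|\operatorname{Cov}(\chi_k^2,\chi_l^2)|\le C(k/l)^{1/4}$. Hence $\sum_{k\le K}\chi_k^2/k$ has variance $O(\log K)$. Chebyshev's inequality along $K=\lfloor\exp(i^2)\rfloor$ and monotonicity complete the proof.
\end{proof}

The next two lemmas hold pathwise, so they apply to random $K$.

\begin{lem}\label{L:macro}
As $K\to\infty$ and $K/n\to0$,
\begin{align*}
Q_K&=\gamma^2\log K+J\Lambda_K+o(\ell_K+\Lambda_K),\\
G_K&=-\gamma^2\log K+2\beta J\Lambda_K+o(\ell_K+\Lambda_K).
\end{align*}
For fixed $K$, both $E^2(K)$ and $W(K)$ have positive limits as $n\to\infty$.
\end{lem}
\begin{proof}
Call a term negligible if it is $o(\ell_K+\Lambda_K)$. This applies to $K\sigma_K^2$, to $K\sigma_K\alpha_K=\ell_K^{1/4}\Lambda_K^{1/2}$, and to $Kr_K^2+\sum_{k\le K}r_k^2\le C(1+\Lambda_K\alpha_K^2)$. Lemma \ref{L:path} gives
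\[
L_{k,K}(\varepsilon)=\bar\varepsilon_k-\varepsilon_k+O(\sigma_K),\qquad L_{k,K}(\mu)=A(n/K)(d(u)+o(1))
\]
uniformly in $k$, as well as $\sum_k|L_{k,K}(\varepsilon)L_{k,K}(\mu)|\le CK\sigma_K\alpha_K$. This proves the expansion of $Q_K$.

Now expand $KP_K$ by (\ref{E:P}). Since $u^{-1/2}(1-u)^{-9/10}$ is integrable, the products of $I$ and $L$ that involve $\varepsilon$ contribute $O(K\sigma_K(\sigma_K+\alpha_K))$. Moreover,
\[
\sum_{k<K}K|I_{k,K}r_k|\le C(\sigma_K+\alpha_K)(\ell_K^{5/2}+\Lambda_K).
\]
Both contributions are negligible. For fixed $u$, part 4 of Lemma \ref{L:path} shows that $KI_{k,K}(\mu)/A(n/K)$ tends to $\partial_t\{t^\beta d(u/t)\}|_{t=1}=\beta d(u)-ud'(u)$. Since $d(1)=0$, we have $2\int_0^1d\,(\beta d-ud')\,\mathrm du=(2\beta+1)J$. By dominated convergence, $KP_K=(2\beta+1)J\Lambda_K$ up to a negligible term. This gives the expansion of $G_K$.

For fixed $K$ the limits are obtained by replacing $Z_j$ with $\gamma T_j$. The limit of $E^2(K)$ is positive because $D_{1,K}=-Z_1/2$. Given $Z_1,\dots,Z_K$, the difference $E^2(K+1)-E^2(K)$ is a rational function of $Z_{K+1}$. It is unbounded, since $r_k\sim Z_k(k-2)/(2k^2)$ as $Z_k\to\infty$ for $k\ge3$. Its limit is therefore almost surely nonzero.
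\end{proof}

\begin{lem}\label{L:khat}
If $K\to\infty$, $K/n\to0$ and $\Lambda_K\ge c\ell_K$, then
\[
\hat k(K)\sim K\left(\frac{\gamma^2(1+\beta)^4}{8\Lambda_K}\right)^{1/3}.
\]
\end{lem}
\begin{proof}
The function $q(u):=(1+\beta)^{-2}(1-u^\beta)/(1-u)$ is continuous and positive on $[0,1]$. By Lemma \ref{L:path}, $2V_K-H_K\to\gamma$ and, uniformly in $k$,
\[
b_{k,K}=\frac{k-1}K(\bar H_{k,K}-\bar H_{k-1})=\frac{k-1}KA(n/K)\Big(q(u)+o(1)+O\Big(\frac{\sigma_K}{\alpha_K\sqrt u}\Big)\Big).
\]
Write $u=y\Lambda_K^{-1/3}$. The last error is $O(\ell_K^{1/4}\Lambda_K^{-1/3}y^{-1/2})=o(y^{-1/2})$. Fix $y_0>0$ and multiply the criterion defining $\hat k(K)$ by $K\Lambda_K^{-1/3}$. Uniformly in $y\ge y_0$, the result is
\[
(1+o(1))\big(\gamma^2/y+4y^2q(y\Lambda_K^{-1/3})^2\big).
\]
For $y<y_0$ it is at least $(\gamma^2+o(1))/y_0$. Hence the minimizing $y$ converges to the minimizer of $\gamma^2/y+4y^2q(0)^2$.
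\end{proof}

\begin{lem}[Small windows of a random walk]\label{L:walk}
Fix an integer $p\ge2$ and $C_0\ge1$. For each $M$ let $(S_j)_{0\le j\le2M}$ be adapted to a filtration $(\cF_j)$, with
\[
S_j=S_{j-1}+\kappa_j(T_j'-1)+\vartheta_j.
\]
Here $T'_j$ is $\cF_j$-measurable, standard exponential and independent of $\cF_{j-1}$. The factor $\kappa_j$ is $\cF_{j-1}$-measurable with $C_0^{-1}\le|\kappa_j|\le C_0$, and $|\vartheta_j|\le\vartheta:=M^{-1/2}(\log M)^{C_0}$. If $\mathbb P(S_0\le0,\ S_M\ge\sqrt M)\to1$, then
\[
\min_{1\le j\le2M-p+1}\ \max_{0\le i<p}|S_{j+i}|=M^{-1/(2p)+o_p(1)}.
\]
\end{lem}
\begin{proof}
Constants in this proof depend only on $p$ and $C_0$, and $\delta>0$ is small. Given $\cF_{j-1}$, the step $\zeta_j:=\kappa_j(T_j'-1)$ is centred. Its density is at most $Ce^{-|x|/C_0}$, and it is at least $c$ on $[-1/C_0,1/C_0]$.

\emph{1) There are not too many visits near zero.} We use a discrete form of Tanaka's argument. For the convex, 1-Lipschitz function $\varphi(x)=(1+x^2)^{1/2}$,
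\[
\E[\varphi(S_j)-\varphi(S_{j-1})\mid\cF_{j-1}]\ge c(1+|S_{j-1}|)^{-3}-\vartheta.
\]
Since $\E|S_{2M}-S_0|\le CM\vartheta$, summation gives
\begin{equation}\label{E:occ}
\E\sum_{j<2M}(1+|S_j|)^{-3}\le M^{1/2+o(1)}.
\end{equation}

\emph{2) Lower bound.} Let $\eta=M^{-1/(2p)-\delta}$, so that $\eta\ge\vartheta$. If $S_j,\dots,S_{j+p-1}$ lie in $[-\eta,\eta]$, then $|S_{j-1}+\zeta_j|\le2\eta$ and $|\zeta_{j+i}|\le3\eta$ for $1\le i<p$. Given $\cF_{j-1}$, this has probability at most $C\eta^p(1+|S_{j-1}|)^{-3}$. By (\ref{E:occ}), the expected number of such $j$ tends to zero.

\emph{3) There are enough visits.} Let $\psi(x)=1-e^{-\lambda x}$ with $\lambda=C_1\vartheta$. For $C_1$ large,
\[
\E[e^{-\lambda(\zeta_j+\vartheta)}\mid\cF_{j-1}]\ge e^{-\lambda\vartheta}(1+c\lambda^2)\ge1.
\]
We deduce that
\[
\E[\psi^+(S_j)\mid\cF_{j-1}]\le\psi^+(S_{j-1})+C\lambda e^{-|S_{j-1}|/C_0}.
\]
Indeed, by monotonicity we may replace $\vartheta_j$ with $\vartheta$. For $S_{j-1}\le0$ we use $\psi^+(x)\le\lambda x^+$ and the density bound. For $S_{j-1}>0$ we write $\psi^+=\psi+\psi^-$, and apply the preceding inequality to $\psi$ and the density bound to $\psi^-$.

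Let $\nu$ be the first $j$ with $\sum_{i\le j}e^{-|S_i|/C_0}>M^{1/2-\delta}$. Optional stopping gives $\E\psi^+(S_{\nu\wedge M})\le o(1)+C\lambda M^{1/2-\delta}\to0$. Since $\psi^+(S_M)\Parrow1$, we get $\mathbb P(\nu<M)\to1$.

Put $y:=6C_0\delta\log M$. For $|x|>y$ we have $e^{-|x|/C_0}\le CM^{-3\delta}(1+|x|)^{-3}$. By (\ref{E:occ}), such positions contribute $o_p(M^{1/2-\delta})$ to the sum defining $\nu$. With probability tending to one, there are thus at least $M^{1/2-\delta}/2$ times $j\le M$ with $|S_j|\le y$.

\emph{4) Upper bound.} Let $\eta=M^{-1/(2p)+\delta'}$ with $\delta'>0$ small, and let $s=1/(4C_0)$. Outside $[-2s,2s]$, a step $\zeta_j$ towards zero with length in $[s,2s]$ has conditional probability at least $c$ and reduces $|S|$ by at least $s/2$. From inside $[-2s,2s]$, the next position lies in $[-\eta,\eta]$ with conditional probability at least $c\eta$. Starting in $[-y,y]$, we therefore see $p$ consecutive values in $[-\eta,\eta]$ within $l:=\lceil2y/s\rceil+p$ steps with conditional probability at least $c^l\eta^p\ge M^{-C\delta}\eta^p$.

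Start such trials at successive visits to $[-y,y]$ that are at least $l$ apart. By 3), with probability tending to one, at least $\lfloor M^{1/2-\delta}/(2l)\rfloor$ trials start by time $M$. The probability that so many start and all fail tends to zero if $(C+1)\delta<p\delta'$.
\end{proof}

To apply Lemma \ref{L:walk} we need the increments of $G$. Put
\[
z:=Z_K-H_{K-1},\qquad w_k:=\frac1{m+1}-\frac1K,\qquad y_k:=H_{K-1}-\bar H_{k,K-1}.
\]
Since $H_K=H_{K-1}+z/K$, we have $I_{k,K}-I_{k,K-1}=zw_k/K+\pi_k$, where
\[
\pi_k=-\frac{2y_k}{m^2-1}+\frac{2y_1}{K(K-2)}\quad(m\ge2),\qquad\pi_{K-1}=-\frac{y_1}K.
\]
Inserting this in (\ref{E:P}) and (\ref{E:WG}) gives the identity
\begin{equation}\label{E:inc}
G_K-G_{K-1}=B_Kz+(K-1)\Theta_K,
\end{equation}
where
\begin{align*}
B_K&:=2(1-1/K)\sum_{k<K}w_kD_{k,K-1},\\
\Theta_K&:=r_K^2-r_{K-1}^2+\sum_{k<K}\big(2D_{k,K-1}\pi_k+I_{k,K}^2+I_{k,K-1}^2\big).
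\end{align*}
Let $\cF_K:=\sigma(\xi_1,\dots,\xi_{K+1})$. Then $G_K$ is adapted and $B_K$ is $\cF_{K-1}$-measurable. By R\'enyi's representation of $-\log(1-\xi_j)$, the variable
\[
T_K':=(n-K)\log\frac{1-\xi_K}{1-\xi_{K+1}}
\]
is standard exponential and independent of $\cF_{K-1}$. Cauchy's mean value theorem gives $T_K/T'_K=K(1-v)/((n-K)v)$ for some $v\in[\xi_K,\xi_{K+1}]$. Hence, by (\ref{E:xi}),
\begin{equation}\label{E:T}
T_K=T_K'+\Ot(K^{-1/2}).
\end{equation}

\begin{lem}\label{L:window}
Let $\rho\ne-1$, assume (\ref{E:N}) and fix $\eta\in(0,1/4)$. For large $n$,
\begin{equation}\label{E:out}
W(K)\asymp K^{-4}(\ell_K+\Lambda_K)^2\quad\text{uniformly in }K\le N\text{ with }|K/K_0-1|>\eta.
\end{equation}
Moreover,
\[
\min_{|K/K_0-1|\le\eta}W(K)=n^{-\omega+o_p(1)},\qquad\omega:=\Big(5+\frac1{2h}\Big)\frac{2\beta}{1+2\beta}.
\]
\end{lem}
\begin{proof}
By definition, $2\beta J\Lambda_{K_0}\sim\gamma^2\log K_0$. The function $K^{1+2\beta}/\log K$ is eventually increasing and regularly varying with positive index. So (\ref{E:out}) follows from Lemma \ref{L:macro} and (\ref{E:WG}).

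Now let $K\asymp K_0$, so that $\alpha_K\asymp(\ell_K/K)^{1/2}$. Lemma \ref{L:path} with $\lambda=1/2$ gives
\begin{gather*}
r_k=\Ot(1/k),\qquad D_{k,K-1}=\Ot\big(\sqrt{m/(kK)}\big),\qquad y_k=\Ot(\sqrt m/K),\\
\pi_k=\Ot(m^{-3/2}/K),\qquad|I_{k,K}|+|I_{k,K-1}|=\Ot(m^{-1/2}/K).
\end{gather*}
Summing over $k$ shows that $\Theta_K=\Ot(K^{-2})$.

Next, $0\le Kw_k\le u/(1-u)$, with asymptotic equality for fixed $u$. By Lemma \ref{L:path}, the contribution of $r$ to $B_K$ is $\Ot(1/K)$, and that of $\varepsilon$ is $O(\sigma_K)$. Both are $o(\alpha_K)$. Dominated convergence gives, uniformly in $K$,
\[
\frac{B_K}{A(n/K)}\to2\int_0^1\frac{u\,d(u)}{1-u}\,\mathrm du.
\]
The limit is nonzero because $d$ has constant sign. By (\ref{E:T}), $z=\gamma(T_K'-1)+\Ot(K^{-1/2})$. So (\ref{E:inc}) becomes
\[
G_K-G_{K-1}=\gamma B_K(T_K'-1)+\Ot(1/K).
\]

Take $M=\lfloor K_0\rfloor$ and $S_j=G_{\lfloor M/2\rfloor+j}/\alpha_M$. Almost surely for large $n$, the bounds on $\kappa_j$ and $\vartheta_j$ in Lemma \ref{L:walk} hold with a deterministic $C_0$, and Lemma \ref{L:macro} gives $S_0<0$ and $S_M\asymp(M\log M)^{1/2}$. Whenever one of these bounds fails, replace $\kappa_j$ by 1 or $\vartheta_j$ by 0. The resulting walk satisfies the hypotheses of Lemma \ref{L:walk} and equals $S$ with probability tending to one. With $p=2h$, that lemma and (\ref{E:WG}) show that the minimum of $W$ over the range covered by the walk is
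\[
M^{-4}\alpha_M^2M^{-1/(2h)+o_p(1)}=n^{-\omega+o_p(1)}.
\]
By (\ref{E:out}), it is attained in $|K/K_0-1|\le\eta$ with probability tending to one.
\end{proof}

\begin{lem}\label{L:bulk}
Fix $x_1\in(0,\theta)$. Uniformly in $x=K/n\in[x_1,\theta]$,
\[
E^2(K)=\cE(x)+o(1),\qquad G_K/K=x\cE'(x)+o(1).
\]
Let $W_{\min}$ be the minimum of $W$ over this range. If $\cE'$ has no zero in $[x_1,\theta]$, then $W_{\min}\asymp n^{-2}$. If $\cE'$ changes sign there, then $W_{\min}=\Ot(n^{-4})$. If all its zeros there are simple, then $W_{\min}\ge n^{-4-o_p(1)}$.
\end{lem}
\begin{proof}
\emph{1) Approximation.} For $j\ge K/2$ the increments of $H_j$ are $\Ot(1/n)$. Hence $nI_{k,K}=\Ot(1)$, and (\ref{E:P}) gives
\[
P_K=r_K^2+\frac2n\sum_{k<K}D_{k,K}\,nI_{k,K}+\Ot(1/n).
\]
The population counterparts of $nI_{k,K}$ and $P_K$ are
\begin{gather*}
\partial_xD(v,x)=\frac{H(x)-\bar H(v,x)}{x-v}-\frac{H(x)-\bar H(0,x)}x,\\
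P(x):=(x\cE(x))'=r(x)^2+2\int_0^xD\,\partial_xD\,\mathrm dv.
\end{gather*}
The integrand has uniformly bounded variation, since $H$ is $C^2$ and $H'(v)=O(v^{\beta-1})$. Replacing the integral by a Riemann sum therefore costs $O(1/n)$.

Let $[\,\cdot\,]$ denote a statistic minus its population counterpart. By (\ref{E:xi}), $kH_k=n\int_{\xi_1}^{\xi_{k+1}}g+\Ot(\sqrt k)$, and hence $[H_k]=\Ot(k^{-1/2})$. Averaging and (\ref{E:V}) give
\begin{equation}\label{E:err}
[r_k],\ [D_{k,K}]=\Ot(k^{-1/2}),\qquad[nI_{k,K}]=\Ot(\sqrt n/m).
\end{equation}
This proves the two approximations. With (\ref{E:WG}), it also proves the first claim on $W_{\min}$.

\emph{2) Increments.} Let $1\le t\le\sqrt n$ and $j\ge K/2$. As $g$ is locally Lipschitz,
\[
Z_{j+1}+\dots+Z_{j+t}=n\int_{j/n}^{(j+t)/n}g+\Ot(\sqrt t).
\]
So $[H_j]$ changes by $\Ot(\sqrt t/n)$ when $j$ increases by $t$. The same holds for $[\bar H_j]$ and, by (\ref{E:V}), for $[V_j]$ and $[r_j^2]$.

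Match the term $(k,K)$ of $P_K$ with the term $(k,K+t)$ of $P_{K+t}$ if $k\le K/2$, and with $(k+t,K+t)$ otherwise. Under this matching, $D(v,x)$ and $\partial_xD(v,x)$ change by $O(t/n)$. Further, $[D_{k,K}]$ changes by $\Ot(\sqrt t/n)$ and $[nI_{k,K}]$ by $\Ot(\sqrt t/m)$. By (\ref{E:err}), the quantity
\[
[D_{k,K}\,nI_{k,K}]=[D_{k,K}]\,nI_{k,K}+D(v,x)[nI_{k,K}]
\]
thus changes by $\Ot(\sqrt t/m+t/(n\sqrt k))$. These changes sum to $\Ot(\sqrt t)$, and each of the $t$ unmatched terms has error $\Ot(n^{-1/2})$. Hence $[P_{K+t}]-[P_K]=\Ot(\sqrt t/n)$.

For $t=1$, (\ref{E:WG}) now gives $G_{K+1}-G_K=\Ot(1)$. Around a sign change of $G$ there are therefore $2h$ consecutive values of size $\Ot(1)$, which proves the second claim. For general $t$, summing (\ref{E:WG}) gives
\begin{equation}\label{E:drift}
G_{K+t}-G_K=K\big(P(x+t/n)-P(x)\big)+\Ot(\sqrt t).
\end{equation}

\emph{3) Lower bound.} Let $t=\lfloor n^\delta\rfloor$ with $\delta>0$ small. At a simple zero $x_0$ of $\cE'$ we have $P'(x_0)=x_0\cE''(x_0)\ne0$. In a fixed neighbourhood of $x_0$, the difference (\ref{E:drift}) thus has constant sign and modulus at least $ct$. There, each residue class modulo $t$ contains at most one $K$ with $|G_K|\le\sqrt t$. Outside the finitely many neighbourhoods, $|G_K|\ge cn$. So only $O(t)$ indices satisfy $|G_{K-1}|\le\sqrt t$, and only these indices can have $|G_K|\le1$.

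In $\Theta_K$, only $r_K$ and the $I_{k,K}$ depend on $Z_K$. We have $\partial I_{k,K}/\partial Z_K=w_k/K$. By (\ref{E:V}), the first two derivatives of $r_K$ in $Z_K$ are $O(1/n)$ and $O(1/n^2)$. Thus (\ref{E:inc}) and (\ref{E:T}) give
\[
G_K=\Gamma_K+B_K'T_K'+\Ot(n^{-1/2}),\qquad B'_K=g(x)(B_K+O(1)),
\]
with $\Gamma_K$ and $B_K'$ both $\cF_{K-1}$-measurable. The $D_{k,K-1}$ are bounded. They are at least $c$ for $k\ge(1-c)K$, because $D(x,x)>0$. Since the weights $w_k$ of these $k$ sum to $\log K+O(1)$, and the others to $O(1)$, we get $B'_K\to\infty$ uniformly.

On $\{B_K'\ge1\}$, the event $|\Gamma_K+B'_KT'_K|\le2t^{-2}$ has probability at most $4t^{-2}$ given $\cF_{K-1}$. We apply this to the first $\lfloor t^{3/2}\rfloor$ indices with $|G_{K-1}|\le\sqrt t$, which are predictable. It follows that $\min_K|G_K|\ge t^{-2}$ with probability tending to one. As $\delta$ is arbitrary, the third claim follows from (\ref{E:WG}).
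\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
The exponent $\omega$ increases with $\beta$. It equals 2 at $\rho_1$ and 4 at $\rho_2$. For $\rho\ne-1$ and $K>(1+\eta)K_0$, (\ref{E:out}) reads
\begin{equation}\label{E:power}
W(K)\asymp K^{4\beta-2}n^{-4\beta}.
\end{equation}
In particular $W(N)=n^{-2+o(1)}$. The right side of (\ref{E:power}) is monotone in $K$. Together with (\ref{E:out}) for $K<K_0$, this gives
\begin{equation}\label{E:rest}
W(K)\ge c\min\{K_0^{-4},N^{4\beta-2}n^{-4\beta}\}\qquad\text{if }K\le N,\ |K/K_0-1|>\eta.
\end{equation}

1. Here $\omega>2$. Lemma \ref{L:window} and (\ref{E:rest}) give $K^*\sim_pK_0$. Since $\Lambda_{K_0}=\gamma^2(1+\beta)^2R_n/(2\beta)$, Lemma \ref{L:khat} yields (\ref{E:law}).

2. By Lemma \ref{L:macro}, $W(\lfloor\sqrt n\rfloor)\to0$, and hence $K^*\to\infty$. Suppose that $\Lambda_{K^*}/\ell_{K^*}$ is bounded along a subsequence. Then $2K^*\le n^{2/3+o(1)}\le N$. Since $J=0$, we have $G_j\sim-\gamma^2\log j$ within distance $h$ of both $K^*$ and $2K^*$. So $W(2K^*)/W(K^*)\to1/16$, which contradicts minimality. Thus $\Lambda_{K^*}/\ell_{K^*}\to\infty$, and Lemma \ref{L:khat} gives $\hat k\sim(2\gamma^2n^2/a^2)^{1/3}=\ko$.

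3. Here $\omega<2$ and $\beta<1/2$. By Lemma \ref{L:window}, $K^*>(1+\eta)K_0$ with probability tending to one, and then (\ref{E:power}) forces $K^*\ge cN$. In this range Lemma \ref{L:macro} gives $W(K)/W(N)\sim(K/N)^{4\beta-2}$, so $K^*\sim_pN$. Lemma \ref{L:khat} gives the formula for $\hat k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:Hill}]
In each case $\hat k\sim_pk_n$ for a deterministic intermediate sequence $k_n$. Anscombe's theorem gives $\hat k^{1/2}\varepsilon_{\hat k}/\gamma\Darrow\mathcal N(0,1)$. Part 4 of Lemma \ref{L:path} gives
\[
\hat k^{1/2}\mu_{\hat k}/\gamma\sim_p\operatorname{sign}(a)(2\beta)^{-1/2}(k_n/\ko)^{\beta+1/2}.
\]
It remains to insert $k_n$ from Theorem \ref{T:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:bulk}]
1. For every $x_1>0$, Lemmas \ref{L:window} and \ref{L:bulk} show that the minimum of $W$ near $K_0$ is $o_p(W_{\min})$. So $K^*/n\Parrow0$, and there is a sequence $N'$ satisfying (\ref{E:N}) with $\mathbb P(K^*\le N')\to1$. Apply Theorem \ref{T:main} with $N'$.

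2. It suffices to show that $\mathbb P(K^*\le N')\to0$ for every $N'$ satisfying (\ref{E:N}). By Lemma \ref{L:window} and (\ref{E:rest}),
\[
\min_{K\le N'}W(K)\ge\min\{n^{-\omega-o_p(1)},\ cn^{-2}(N'/n)^{4\beta-2}\}.
\]
If $\rho>\rho_1$, this is of larger order than $W(N)=O(n^{-2})$. If $\rho>\rho_2$ and $\cE'$ changes sign, it is of larger order than $W_{\min}=\Ot(n^{-4})$, for suitable $x_1$.

Now let $A$ be monotone and $K\ge x_1n$. Then $H$ is strictly monotone, so $|\bar H(v,x)-\bar H(0,v)|$ is bounded away from zero on $0\le v\le x$, $x_1\le x\le\theta$. The identity for $b_{k,K}$ in the proof of Lemma \ref{L:khat} gives $|b_{k,K}|\asymp k/n$ for $k\ge\sqrt n$. By (\ref{E:V}), $2V_K-H_K\asymp1$. The criterion defining $\hat k(K)$ is therefore of order $1/k+k^2/n^2$ for $k\ge\sqrt n$, and it is at least $cn^{-1/2}$ otherwise. Hence $\hat k(K)\asymp n^{2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:mod}]
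By Lemma \ref{L:macro}, $E^2(\lfloor\sqrt n\rfloor)\to0$. The limits of $E^2(K)$ are positive for fixed $K$ and, by Lemma \ref{L:bulk}, for $K/n\to x>0$. So $K^\circ\to\infty$ and $K^\circ/n\to0$.

If $\rho\ne-1$, then $E^2(K)\sim\gamma^2(\log K)/K+J\alpha_K^2$ along intermediate sequences. When $K/K_0\to y\in[0,\infty]$, it follows that
\[
\frac{K_0E^2(K)}{\gamma^2\log K_0}\to\frac1y+\frac{y^{2\beta}}{2\beta}.
\]
The limit has its unique minimum at $y=1$, so $K^\circ\sim K_0$.

If $\rho=-1$ and $\Lambda_{K^\circ}/\ell_{K^\circ}$ were bounded along a subsequence, we would have $2K^\circ\le N$ and $E^2(2K^\circ)/E^2(K^\circ)\to1/2$, which contradicts minimality. In both cases Lemma \ref{L:khat} applies as in the proof of Theorem \ref{T:main}.
\end{proof}

\end{document}
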